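\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\title{\textbf{Non-commitment without analyticity: global existence of equilibrium strategies with one state variable}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves the equilibrium equation of Ekeland and Lazrak, in a weak sense and on any finite horizon, when there is one state variable. The discount function is any positive $C^2$ function, production and terminal utility are Lipschitz in the state, and the utility of consumption is defined on the whole line, with second derivative between two negative constants. No analyticity, smallness or monotonicity is assumed. The equilibrium is a pure, possibly discontinuous feedback, given together with a family of its closed-loop trajectories. Its value function is continuous, and for almost every date and every capital stock no short deviation is profitable to first order. It is obtained as a limit, along a subsequence, of subgame perfect equilibria of discrete games.
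\end{abstract}

\section{Introduction}

This paper is concerned with the existence of time-consistent policies when the discount rate is not constant. We work in the model of Ekeland and Lazrak \cite{EL}, with a single capital good. The decision-maker at time $t$ inherits a stock $k$, and ranks consumption plans by
\begin{align}
&\int_t^T h(s-t)u(c(s))\,ds+h(T-t)g(k(T)),\label{payoff}\\
&\frac{dk}{ds}=f(s,k(s))-c(s),\qquad k(t)=k.\label{dyn}
\end{align}
Unless $h$ is exponential, her successors rank the remainder of a plan differently (Strotz \cite{Strotz}). Ekeland and Lazrak call a feedback $c=\sigma(t,k)$ an equilibrium if nobody gains, to first order in $\varepsilon$, by departing from it during a time $\varepsilon$. They show that differentiable equilibria are given by $u'(\sigma)=V_k$, where $V$ is the payoff (\ref{payoff}) along the closed-loop trajectory. This is their equation (IE). Its differentiated form is
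\begin{equation}
V_t+\max_c\big[u(c)+V_k(f-c)\big]+N=0,\qquad V(T,\cdot)=g,\tag{DE}
\end{equation}
where the non-local term $N$ is (\ref{payoff}), along the same trajectory, with $h'$ in place of $h$.

The existence theorem which accompanies this characterization \cite[Theorem 5]{EL}, credited there to Ekeland and Nirenberg, requires analytic data, and gives a solution only near $t=T$ and near one value of $k$. The authors ask for a global result under finite regularity. They also ask whether equilibria in continuous time arise as limits from discrete time.

We answer both questions in dimension one, for $h$ positive and $C^2$, $f$ and $g$ Lipschitz in $k$, and $u''$ between two negative constants on the whole line. Since a global strategy cannot be expected to be continuous, their definition has to be adapted. This is done in section \ref{s2}, in two ways. The closed-loop equation may have several solutions, so we say which ones are used. And a set of dates of measure zero is exempted from the equilibrium condition. In section \ref{s3} we state the existence theorem, and extend the characterization to non-differentiable $V$. In section \ref{s4} we obtain the solution from discrete games. We conclude in section \ref{s5}, and the proofs are in the appendices.

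Earlier global results rest on special structure, on noise, or on relaxation. Yong \cite{YongLQ} treats deterministic linear-quadratic problems, as limits of games with finitely many players. Stationary problems on an infinite horizon are studied by Karp \cite{Karp}, by Ekeland and Lazrak \cite{EL2} for a sum of two exponentials, and by Cao and Werning \cite{CW} for a savings game. With non-degenerate noise the equation is well-posed: see Yong \cite{Yong} and L\"u, Ma and Wang \cite{LMW1}, and also \cite{WYZZ} for relaxed equilibria.

The closest work we know of is a second paper by L\"u, Ma and Wang \cite{LMW2}. It allows any dimension and degenerate noise, with a compact set of controls. In that generality it constructs set-valued ``graph solutions'', realized by randomized relaxed controls, with no feedback attached. Its general existence theorem for feedback equilibria needs ellipticity wherever the state can move. It also shows that equilibria whose payoffs are continuous for all evaluation dates need not exist. Here there is no noise, no randomization and no relaxation, and only the payoff of the current decision-maker is claimed to be continuous. As in \cite{LMW1,LMW2}, we regard $V$ as the value of an ordinary control problem with $N$ added to the running utility.

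In discrete time, it is known that equilibrium policies can be step functions (Krusell and Smith \cite{KS}). It is also known that, with one capital good, they are monotone (Leininger \cite{Lein}, Bernheim and Ray \cite{BR}). We use that monotonicity, and also the device of rewriting a discount function as a system of weights on the welfare of one's successors (see Saez-Marti and Weibull \cite{SW}). The main contribution of the present paper is to show that, in spite of the jumps, consumption along discrete equilibrium paths converges strongly as the period shrinks.

\section{Equilibrium strategies: definition\label{s2}}

The horizon $T$ is finite, and $k$ and $c$ range over $\mathbb R$. Throughout the paper we assume:

\medskip\noindent\textbf{Assumption H.} \textit{The function $h$ is $C^2$ and positive on $[0,T]$, with $h(0)=1$. The function $u$ is $C^2$ on $\mathbb R$, and $\Lambda^{-1}\le -u''\le\Lambda$ for some $\Lambda$. The function $f$ is locally Lipschitz, and Lipschitz in $k$ uniformly in $t$. The function $g$ is Lipschitz.}\medskip

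A \emph{path} is an absolutely continuous function $\xi$ on a subinterval of $[0,T]$, with $\xi'\in L^2$. Its consumption is $c_\xi=f(s,\xi)-\xi'$. For a path $\gamma$ on $[t,T]$ we write $J(t,\gamma)$ for the payoff (\ref{payoff}), and
\[
N(t,\gamma)=\int_t^T h'(s-t)u(c_\gamma(s))\,ds+h'(T-t)g(\gamma(T)).
\]

\begin{definition}
A \textbf{strategy} is a Borel function $\sigma:[0,T]\times\mathbb R\to\mathbb R$ together with non-empty sets $\cP(t,k)$ of paths on $[t,T]$ starting from $k$, called its trajectories, such that:
\begin{enumerate}
\item every trajectory satisfies $\gamma'=f(s,\gamma)-\sigma(s,\gamma)$ for almost every $s$;
\item if $\gamma\in\cP(t,k)$ and $s>t$, the restriction of $\gamma$ to $[s,T]$ is in $\cP(s,\gamma(s))$;
\item $J(t,\gamma)$ takes the same value $V(t,k)$ for all $\gamma\in\cP(t,k)$.
\end{enumerate}
\end{definition}

Let the decision-maker at $(t,k)$ impose a consumption bounded by $M$ on $[t,t+\varepsilon]$, and let her successors follow a trajectory from the point she reaches. Denote by $P^M_\varepsilon(t,k)$ the supremum of her payoff over all such consumptions and all such trajectories. She is thus allowed to count on the continuation she likes best.

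\begin{definition}\label{defeq}
A point $(t,k)$, with $t<T$, is \textbf{deviation-proof} if
\[
\limsup_{\varepsilon\to0}\frac{P^M_\varepsilon(t,k)-V(t,k)}{\varepsilon}\le0\qquad\text{for every }M.
\]
A strategy is an \textbf{equilibrium strategy} if $V$ is continuous and, for almost every $t$, all the points $(t,k)$, $k\in\mathbb R$, are deviation-proof.
\end{definition}

When $\sigma$ and the data are continuously differentiable, there is one trajectory from each point, and being deviation-proof is the condition of \cite[Definition 1]{EL}. That definition imposes it at every date. We allow a null set of decision-makers to be exceptional, as is usual with a continuum of agents \cite{Aumann}.

\section{Existence and characterization of equilibrium strategies\label{s3}}

\subsection{Existence}

\begin{theorem}\label{main}
Under Assumption H, for every finite $T$, problem (\ref{payoff}), (\ref{dyn}) has an equilibrium strategy on $[0,T]\times\mathbb R$ in the sense of Definition \ref{defeq}. It has all the properties listed in Theorem \ref{char}.
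\end{theorem}

This follows from Theorems \ref{char} and \ref{disc} below. The discount rate $-h'/h$ may rise and fall, and neither $f$ nor $g$ has to be monotone or concave.

\subsection{Equilibrium characterization}

We extend a path on $[t,T]$ by a constant on $[0,t]$, so that pairs $(t,\gamma)$ lie in $[0,T]\times C([0,T])$. We picture the $k$ axis as horizontal, so ``left'' means less capital.

\begin{definition}
A \textbf{weak solution} of (IE) is a continuous function $V$ with $V(T,\cdot)=g$, together with non-empty sets $\cP(t,k)$ of paths on $[t,T]$ starting from $k$, again called trajectories, such that:
\begin{enumerate}
\item[(W1)] The restriction of a trajectory to a later interval $[s,T]$ is a trajectory. Any two trajectories satisfy $\gamma\le\tilde\gamma$, or $\gamma\ge\tilde\gamma$, throughout their common interval. The trajectories which start in a compact set form a compact set, on which $\int\gamma'^2$ is bounded.
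\item[(W2)] $V(t,k)=J(t,\gamma)$ for every $\gamma\in\cP(t,k)$.
\item[(W3)] Let $N_*(t,k)$ be the infimum of $N(t,\cdot)$ on $\cP(t,k)$. For every path $\xi$ on $[t,s]$,
\begin{equation}
V(t,\xi(t))\ge V(s,\xi(s))+\int_t^s\big[u(c_\xi(r))+N_*(r,\xi(r))\big]dr.\label{W3}
\end{equation}
\end{enumerate}
\end{definition}

\begin{theorem}\label{char}
Under Assumption H, let $(V,\cP)$ be a weak solution of (IE). There is a Borel function $\sigma$ such that:
\begin{enumerate}
\item[(i)] $(\sigma,\cP)$ is an equilibrium strategy. Moreover, for every $t<T$ and all but countably many $k$, there is only one trajectory from $(t,k)$, and this point is deviation-proof.
\item[(ii)] Along every trajectory $\gamma$, for almost every $s$, the number $p=u'(\sigma(s,\gamma(s)))$ is a subgradient of $V$:
\[
V(s,\gamma(s)+r)\ge V(s,\gamma(s))+pr+o(r)\qquad\text{as }r\to0.
\]
\item[(iii)] At almost every $(t,k)$, the function $V$ is differentiable, $u'(\sigma)=V_k$, and (DE) holds.
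\item[(iv)] Inequality (\ref{W3}) remains true with $N_*$ replaced by the supremum $N^*$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{B}. If $V$ is $C^1$, then (ii) gives $u'(\sigma)=V_k$ along trajectories, and (W2) is equation (IE) as it is written in \cite{EL}. Weak solutions also reduce to the right thing when the discount rate is constant.

\begin{corollary}
If $h(t)=e^{-\rho t}$, every weak solution is the value function of the optimal control problem, and its trajectories are optimal.
\end{corollary}

\begin{proof}
Here $N=-\rho V$. By (\ref{W3}), no path yields more than $V$, and by (W2) the trajectories yield $V$.
\end{proof}

\medskip For instance, take $h$ exponential, $u=-c^2/2$, $f=0$ and $g=|k|$. Two optimal paths leave each point $(t,0)$ with $t<T$, the feedback jumps there, and $V$ has a kink. So none of these features can be excluded under Assumption H.

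\section{From discrete to continuous time\label{s4}}

Let $T/\Delta$ be an integer, and set $t_j=j\Delta$ and $\eta=\Delta^2$. Capital takes values in the grid $\eta\mathbb Z$. The decision-maker at date $j$ observes $k_j$ and chooses $k_{j+1}$. She consumes $c_j=f(t_j,k_j)-(k_{j+1}-k_j)/\Delta$, and her payoff is
\[
\sum_{j\le i<T/\Delta}\Delta\,h(t_i-t_j)u(c_i)+h(T-t_j)g(k_{T/\Delta}).
\]
We interpolate discrete paths linearly.

\begin{theorem}\label{disc}
Under Assumption H, this game has a subgame perfect equilibrium in pure Markov strategies. Every sequence of such equilibria, with $\Delta\to0$, has a subsequence along which the value functions converge locally uniformly to some $V$, and the sets of equilibrium paths converge in the sense of Kuratowski to some $\cP$. The pair $(V,\cP)$ is a weak solution of (IE). If equilibrium paths converge uniformly along this subsequence, their derivatives converge in $L^2$.
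\end{theorem}

The proof is given in Appendix \ref{C}. The difficulty is (W2). Consumption might oscillate faster and faster, and waste utility in a way that the limiting path does not show. In an optimal control problem one would simply straighten such a path. Here the straightened path visits other states, from which the successors may behave quite differently, so that $N$ may be lower.

We rule this out by following a boundary across which $N$ jumps upwards. Optimality over one period forces the boundary to move away from the paths which start on its low side. This leaves room to straighten those paths, and that in turn bounds the velocity of the boundary at earlier dates. The argument closes if the jump dominates the fluctuations of $N$ beside it, however small the jump may be. A martingale argument provides a boundary with this property.

\section{Conclusion\label{s5}}

With one state variable and a uniformly concave utility of bounded curvature, neither analyticity nor a short horizon is needed for existence, provided discontinuous strategies are admitted. Equilibria of the discrete games accumulate only at equilibria of the continuous one.

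This settles only part of the problem raised in \cite{EL}. The proof uses the ordering of trajectories, and says nothing about several capital goods. Assumption H excludes the power and logarithmic utilities. We do not know whether the exceptional dates in Definition \ref{defeq} really occur, nor whether the trajectories can always be chosen to form a semiflow. We make no claim of uniqueness.

\appendix

\section{Preliminaries\label{A}}

\subsection{Normalization}

Set $\rho=-h'(0)$, and multiply the payoff of the decision-maker at time $t$ by $e^{-\rho t}$. This replaces $h$ by $e^{\rho t}h$, $g$ by $e^{-\rho T}g$, and the running utility by
\[
L(t,k,v)=e^{-\rho t}u(f(t,k)-v).
\]
The functions $V$ and $N$ become $e^{-\rho t}V$ and $e^{-\rho t}(N+\rho V)$. The discrete game and the definitions are unaffected; for (\ref{W3}), note that it is a differential inequality in the sense of distributions. So we assume from now on that $h'(0)=0$, and we call $\cA(\xi)=\int L(s,\xi,\xi')\,ds$ the action of $\xi$.

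Constants $C$ depend on the data and on a bounded set containing the states considered. We have $C^{-1}\le-L_{vv}\le C$, and
\begin{align*}
|L(t,k,v)-L(t',k',v)|&\le C(1+v^2)|t-t'|+C(1+|v|)|k-k'|,\\
|L_v(t,k,v)-L_v(t',k',v)|&\le C(1+|v|)|t-t'|+C|k-k'|.
\end{align*}
Assumption H is invariant under $(k,c)\to(-k,-c)$, so left and right may be exchanged in any statement.

The discrete action is $\sum\Delta L(t_j,\xi_j,(\xi_{j+1}-\xi_j)/\Delta)$. For small $\Delta$, the map $x\mapsto x+\Delta f(t,x)$ is increasing, so each term has strictly increasing differences in $(\xi_j,\xi_{j+1})$. Hence
\begin{equation}
\cA(\xi\vee\zeta)+\cA(\xi\wedge\zeta)\ge\cA(\xi)+\cA(\zeta).\label{lattice}
\end{equation}
In continuous time (\ref{lattice}) is an equality.

\begin{lemma}\label{chord}
In continuous or discrete time, let $a$ and $\varphi$ be paths on an interval of small length $\ell$, with $|\varphi'-w|\le\ell$ for some constant $w$.
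\begin{enumerate}
\item[(a)] If $a=\varphi$ at both ends, then $\cA(a)\le\cA(\varphi)-C^{-1}\int(a'-\varphi')^2+C(1+|w|)^2\ell^3$.
\item[(b)] If $a\ge\varphi$ at both ends, and $\cA(a\vee\varphi)\le\cA(a)+e\ell$ with $e\ge0$, then
\[
a\ge\varphi-C\ell\big(\sqrt e+(1+|w|)\ell\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $z=a-\varphi$, the difference of the integrands in (a) is at most
\[
L_v(s,\varphi,\varphi')z'-C^{-1}z'^2+C(1+|w|+|z'|)|z|.
\]
The coefficient of $z'$ is within $C(1+|w|)\ell$ of a constant. Since $\int z'=0$ and $\int z^2\le\ell^2\int z'^2$, this gives (a). In case (b), inequality (\ref{lattice}) gives $\cA(a\wedge\varphi)\ge\cA(\varphi)-e\ell$. Apply (a) to $a\wedge\varphi$, and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The level of a trajectory}

Let $\kappa$ be the continuous solution of the Volterra equation $\kappa+\kappa*h'=h''$. Then $h'=\kappa*h$, and every path on $[t,T]$ satisfies
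\begin{equation}
N(t,\gamma)=\int_t^T\kappa(s-t)J(s,\gamma)\,ds,\qquad \frac{d}{dt}J(t,\gamma)=-L(t,\gamma,\gamma')-N(t,\gamma).\label{volt}
\end{equation}

Let $V$ be continuous, with $V(T,\cdot)=g$, and let $\cP$ satisfy (W1). The \emph{level} of a trajectory is
\[
n(t,\gamma)=\int_t^T\kappa(s-t)V(s,\gamma(s))\,ds.
\]
It is a continuous function of $(t,\gamma)$. Let $n_*(t,k)$ and $n^*(t,k)$ be the least and greatest levels in $\cP(t,k)$; they are respectively lower and upper semicontinuous. Let $n^-(t,k)$ and $n^+(t,k)$ be the levels of the leftmost and rightmost elements of $\cP(t,k)$.

We call $(V,\cP)$ a \emph{pre-solution} if, on every interval $[t,s]$, trajectories $\gamma$ and arbitrary paths $\xi$ satisfy
\begin{align}
V(t,\gamma(t))&\le V(s,\gamma(s))+\cA(\gamma)+\int_t^s n(r,\gamma)\,dr,\label{P1}\\
V(t,\xi(t))&\ge V(s,\xi(s))+\cA(\xi)+\int_t^s n_*(r,\xi(r))\,dr.\label{P2}
\end{align}
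By (\ref{volt}) and uniqueness for linear Volterra equations, the weak solutions are exactly the pre-solutions with equality in (\ref{P1}), and for them $n=N$. Trajectories from $(t,k-r)$ converge to the leftmost one from $(t,k)$ as $r\downarrow0$. So, by translating $\xi$, we see that (\ref{P2}) also holds with $n^-$ or $n^+$ in place of $n_*$.

\subsection{Behaviour near a path}

Let $(V,\cP)$ be a pre-solution and $\xi$ a path. By (\ref{P2}), $V(t,\xi(t))$ is the sum of a non-increasing function and an absolutely continuous one. Define $n_0(t)$ almost everywhere by
\[
\frac{d}{dt}V(t,\xi(t))=-L(t,\xi,\xi')-n_0(t).
\]
Given $t_0$, write $k_0=\xi(t_0)$, $\bar v=\xi'(t_0)$ and $L_0=L(t_0,k_0,\cdot)$, and evaluate $n_0$ and $n^\pm$ at that point. Set
\[
B_0(b,p)=L_0(p)+L_0'(p)(b-p)-L_0(b).
\]
This quantity is comparable to $(b-p)^2$. For $b\ge p$ it increases with $b$ and decreases with $p$.

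\begin{lemma}\label{local}
For almost every $t_0$ the following holds as $\delta\to0$, all times being within $O(\delta)$ of $t_0$ and all states tending to $k_0$.
\begin{enumerate}
\item[(a)] $\xi(t)=k_0+\bar v(t-t_0)+o(\delta)$, and the action of $\xi$ on $[t,s]$ is $(s-t)L_0(\bar v)+o(\delta)$. If $k=\xi(t)+o(\delta)$, then
\[
V(t,k)=V(t_0,k_0)-(t-t_0)(L_0(\bar v)+n_0)+o(\delta).
\]
\item[(b)] There is a set $S$ of times, of density one at $t_0$, such that trajectories from $(t,k)$ with $t\in S$ and $k<\xi(t)$ have level $n^-+o(1)$. If a path $\zeta$ on $[t,s]$ satisfies $\zeta\le\xi$ outside a set of measure $o(\delta)$, then
\begin{equation}
V(t,\zeta(t))\ge V(s,\zeta(s))+\cA(\zeta)+(s-t)n^--o(\delta).\label{half}
\end{equation}
In particular $n^-\le n_0$.
\item[(c)] For fixed $\theta>0$, a trajectory through a point $(t,k)$ with $k\le\xi(t)-\theta\delta$ has level $n^-+o(1)$.
\item[(d)] Define $\bar p\le\bar v$ by $B_0(\bar v,\bar p)=n_0-n^-$. Let a trajectory start within $o(\delta)$ of $\xi$, and let $R$ be comparable to $\delta$. Its mean velocity $w$ over the first $R$ units of time is at least $\bar p-o(1)$.
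\end{enumerate}
\end{lemma}

\begin{proof}
Take for $t_0$ an interior $L^2$-Lebesgue point of $\xi'$ at which $V(t,\xi(t))$ is differentiable. By Lusin's theorem we may also assume that $t_0\in S$ is a density point of a set $S$ on which the leftmost and rightmost trajectories from $(t,\xi(t))$ depend continuously on $t$.

(a) Only the last claim needs proof. Join $(t,k)$ to $\xi$, forwards and backwards in time, by segments of bounded slope and duration $o(\delta)$, and apply (\ref{P2}) to both.

(b) The trajectories in question lie to the left of the leftmost one from $(t,\xi(t))$. So any limit of them lies in $\cP(t_0,k_0)$, and is its leftmost element. Now apply (\ref{P2}) with $n^-$, remembering that levels are bounded. Taking $\zeta=\xi$ gives $n^-\le n_0$.

(c) Write $k=\xi(t)-Q\delta$, and choose $t'\in S$ with $0<t'-t=o(\delta)$. If the trajectory is still strictly left of $\xi$ at $t'$, use (b). Otherwise it meets $\xi$ within a time $o(\delta)$, and (\ref{P1}) gives $V(t,k)\le V(t_0,k_0)+C\delta-KQ^2\delta$ with $K\to\infty$. But (\ref{P2}), along the segment to $(t+\delta,\xi(t+\delta))$, gives $V(t,k)\ge V(t_0,k_0)-C(1+Q^2)\delta$. As $Q\ge\theta$, this is a contradiction.

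(d) Let the trajectory go from $z=(t,k)$ to $z'=(t+R,k+wR)$. We may assume that $w\le\bar v-\theta$ for a fixed $\theta>0$. By (c), (\ref{P1}) and Lemma \ref{chord}(a),
\[
V(z)\le V(z')+R(L_0(w)+n^-)+o(\delta)(1+w^2).
\]
Let $r$ be a small fixed multiple of $R$. Apply (\ref{half}) to the segment from $(t-r,\xi(t-r))$ to $z'$, whose slope is $w+r(\bar v-w)/(R+r)+o(1)$. Subtracting, using (a), and expanding $L_0$ at $w$, we get
\[
n_0-n^-\ge B_0(\bar v,w)-C\frac rR(\bar v-w)^2-o(1)(1+w^2).
\]
Since $r/R$ is arbitrary, $\limsup B_0(\bar v,w)\le n_0-n^-$.
\end{proof}

\section{Proof of Theorem \ref{char}\label{B}}

Here equality holds in (\ref{P1}). A rational point means a point of $(0,T)\times\mathbb R$ with rational coordinates.

\subsection{Points with three trajectories}

Given rational points $q,q'$, let $Z$ be the set of points $z$, earlier than both, from which start trajectories $a\le\gamma\le b$ with $q$ strictly between $a$ and $\gamma$, and $q'$ strictly between $\gamma$ and $b$. Every point with three or more trajectories lies in one of these countably many sets.

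Let $z,z'\in Z$, with $z'$ later. By the ordering, a middle trajectory $\gamma$ from $z$ lies between the two outer trajectories from $z'$. So $\gamma$ passes through $z'$. It follows that $Z$ is covered by countably many trajectories, except perhaps at its earliest time.

Now let $\xi$ be a path, and $A=\{t:(t,\xi(t))\in Z\}$. A middle trajectory $\gamma$ starting at $t\in A$ agrees with $\xi$ at all later times of $A$. Equality in (\ref{P1}) gives $n(s,\gamma)=n_0(s)$ for almost every $s$ at which they agree. Hence $n(t,\gamma)=n_0(t)$ whenever $t$ is a point of outer density of $A$ and of approximate continuity of $n_0$. The two extreme trajectories are covered by Lemma \ref{local}(b). Therefore
\begin{equation}
n^*(t,\xi(t))\le n_0(t)\qquad\text{for almost every }t.\label{upper}
\end{equation}
The singular part of the derivative of $V(t,\xi(t))$ is non-positive, so (iv) follows.

\subsection{Deviations}

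Consider a deviation $\zeta$ from $z_0=(t_0,k_0)$, with bounded consumption, which reaches $z$ after a time $\delta$ and is followed by a trajectory $\gamma$. Since $h$ is $C^2$, the payoff is
\begin{equation}
\cA(\zeta)+V(z)+\delta\,n(t_0+\delta,\gamma)+o(\delta).\label{dev}
\end{equation}
If $n_*(z_0)=n^*(z_0)$, all levels near $z_0$ are close to this number, and (\ref{P2}) shows that $z_0$ is deviation-proof. For fixed $t$, the open regions between the extreme trajectories from the various $(t,k)$ are disjoint. So only countably many are non-empty, which proves the second sentence of (i).

Next, let $z_0$ lie on a path $\xi$, at a time where (\ref{upper}) holds and Lemma \ref{local} holds on both sides. We claim that $z_0$ is deviation-proof. Prolong $\zeta$ along $\gamma$ for a time $o(\delta)$, so that it ends at a time in $S$. This changes (\ref{dev}) by $o(\delta)$.

If $z$ lies on $\xi$, then $\cA(\zeta)\le\delta L_0(\bar v)+o(\delta)$ by Lemma \ref{chord}(a), and the level of $\gamma$ is at most $n_0+o(1)$. By Lemma \ref{local}(a), (\ref{dev}) is at most $V(z_0)+o(\delta)$.

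If $z$ lies strictly left of $\xi$, the level of $\gamma$ is $n^-+o(1)$. The path $\zeta\vee\xi$ has the same ends as $\xi$, so $\cA(\zeta\vee\xi)\le\cA(\xi)+o(\delta)$. By (\ref{lattice}), $\cA(\zeta\wedge\xi)\ge\cA(\zeta)-o(\delta)$. Applying (\ref{half}) to $\zeta\wedge\xi$ gives the same bound. The right side is symmetric, and the claim is proved.

\subsection{The exceptional dates}

We now show that, outside a null set of times, the set $\{n_*<n^*\}$ is covered by countably many paths. By the claim, this gives the condition in Definition \ref{defeq}. It is enough to treat points $z=(t,k)$ with exactly two trajectories $a\le b$, and with $n^-<n^+$. By countability, we may fix a rational point $q=(s_q,y_q)$ strictly between $a$ and $b$, and a bounded box containing all trajectories which start near the points considered.

By (\ref{P2}) along segments, a mollification $\tilde V$ of $V$ satisfies $\tilde V_t+v\tilde V_k\le C(1+v^2)$ for all $v$. So $\tilde V_t+C^{-1}\tilde V_k^2\le C$, and integration in $t$ shows that $V_k$ is square integrable on the box. For $t<s_q$, let $\alpha^t$ be the supremum of the trajectories $\gamma$ which start at time $t$ and satisfy $\gamma(s_q)\le y_q$. Let $m(t)$ be the integral of $|V_k|$ over the points $(s,y)$ of the box with $s>t$ and $y>\alpha^t(s)$. Then $m$ is non-increasing. We discard the times at which it is not differentiable.

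At our point $z$ we have $\alpha^t=a$. Let $\gamma$ start near $z$, at a time $s\in[t,t+\ell]$, strictly right of $a$. If $\gamma(s_q)>y_q$, then $\gamma$ is close to $b$, and its level exceeds that of $a$. Otherwise
\[
|n(s,\gamma)-n(s,a)|\le C(m(t)-m(s))\le C_z\ell.
\]
By (iv), Lemma \ref{chord}(b) applies to $a$ and its chord on $[t,t+\ell]$, with $e=C_z\ell$. Let $w(\ell)$ be the slope of this chord. As $|w(\ell)|\ell\le C\sqrt\ell$, we get $w(\ell')\ge w(\ell)-C_z\sqrt\ell$ for $\ell/2\le\ell'\le\ell$ and $\ell$ small. Summing over dyadic scales, there is an integer $K$, depending on $z$, such that $a(s)\ge k-K(s-t)$ for all $s\ge t$.

If $(t',k')$ is a later point whose trajectories are separated by $q$, the ordering gives $k'\ge a(t')$. So $k+Kt$ is a non-decreasing function of $t$ on the points which share the same $q$ and $K$. A monotone function is differentiable almost everywhere, so its graph is covered by countably many Lipschitz graphs, up to a null set of times. This is what we wanted.

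\subsection{The feedback}

Among the trajectories of greatest level from $z$, take the leftmost. This is a Borel selection. Let $f(z)-\sigma(z)$ be its right derivative at the initial time if that exists and is finite, and set $\sigma(z)=0$ otherwise.

Let $\gamma$ be a trajectory, and apply Lemma \ref{local} with $\xi=\gamma$. For almost every $t_0$ we have $n(t_0,\gamma)=n_0=n^*$, by (\ref{upper}). Suppose the selected trajectory from $(t_0,k_0)$ is $\theta\delta$ or more to the left of $\gamma$ at time $t_0+\delta$, for a sequence $\delta\to0$. Then (c) gives $n^-=n_0$, so $\bar p=\bar v$, which contradicts (d). The right side is symmetric. So $f-\sigma=\bar v$ at that point, and $(\sigma,\cP)$ is a strategy. This completes (i).

For (ii), fix $K$ and take $\delta=Kr$ with $r\downarrow0$. Let $z'$ be the position at $t_0+\delta$ of the leftmost trajectory from $(t_0,k_0)$. Its mean velocity $w$ lies between $\bar p-o(1)$ and $\bar v+o(1)$. Apply (\ref{P1}) and Lemma \ref{chord}(a) to this trajectory, and (\ref{half}) to the segment from $(t_0,k_0-r)$ to $z'$. We find
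\[
V(t_0,k_0-r)-V(t_0,k_0)\ge\delta\big[L_0(w+1/K)-L_0(w)\big]-o(r)\ge rL_0'(\bar v)-Cr/K-o(r).
\]
Let $K\to\infty$, and argue likewise on the right. Since $-L_0'(\bar v)=e^{-\rho t_0}u'(\sigma)$, this is (ii).

Finally, (\ref{P2}) shows that $V-Ct$ is locally non-increasing in the directions $(1,1)$ and $(1,-1)$. A function of several variables which is monotone in each of them, in a fixed sense, is differentiable almost everywhere \cite{CC}. So $V$ is. Take a point of differentiability with a single trajectory, of level $n$. By (\ref{P2}) along segments, $V_t+V_kv+L_0(v)+n\le0$ for all $v$. By (\ref{P1}) and Lemma \ref{chord}(a), the same expression is at least $-o(1)(1+w^2)$ when $v$ is the mean velocity $w$ of the trajectory over a time $\delta$. So its maximum is $0$, and $w$ tends to the maximizer. This is (iii). Q.E.D.

\section{Proof of Theorem \ref{disc}\label{C}}

\subsection{Estimates on the discrete game}

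Consider any discrete path from $(j,x)$, and let $E=\sum\Delta c_i^2$. By Gronwall's lemma it stays within $C(1+|x|+\sqrt E)$ of the origin. As $h$ is positive, its payoff to any player $i\le j$ is at most $C_0(1+|x|)-E/C$. Here the constants do not depend on $x$. Thus each maximum in the backward induction is attained, and a pure Markov equilibrium exists.

Fix one, with values $V_j(x)$. For $j\ge1$, let $V_j(x)+\Delta N_j(x)$ be the payoff to player $j-1$ of the equilibrium path from $(j,x)$. Adding up the one-period optimality conditions, we find for every grid path $\xi$ between dates $j<l$ that
\begin{equation}
V_j(\xi_j)\ge V_l(\xi_l)+\cA(\xi)+\sum_{j<i\le l}\Delta N_i(\xi_i),\label{D}
\end{equation}
with equality for equilibrium paths. By strictly increasing differences, $k_{j+1}$ is a non-decreasing function of $k_j$. So equilibrium paths do not cross.

Set $Y_j(x)=(C_0+1)(1+|x|)-V_j(x)$. Then $|N_j(x)|\le C(1+|x|+E)\le CY_j(x)$. A move to a state $y$ with $|c_j|\le\Delta$ gives $Y_j(x)\le(1+C\Delta)Y_{j+1}(y)$. Hence $Y_j(x)\le C(1+|x|)$. So $V_j$, $N_j$, the equilibrium paths and the $L^2$ norms of their velocities are locally bounded, uniformly in $\Delta$.

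From $x+r$, one can follow the equilibrium path of $x$ with a shift which is absorbed at bounded speed, within a time $|r|+\Delta$ or until the game ends. Since $g$ is Lipschitz, (\ref{D}) gives $|V_j(x+r)-V_j(x)|\le C(|r|+\Delta)^{1/2}$. Applying (\ref{D}) to the constant path and to the equilibrium path then gives a uniform modulus of continuity in time.

Let $v_j(x)$ be the equilibrium velocity at $(j,x)$. From $(j-1,x)$ one can reach the successor of $(j,x)$ in two nearly equal steps. As $2L(v/2)-L(v)\ge v^2/C-C$, inequality (\ref{D}) yields
\[
V_{j-1}(x)\ge V_j(x)+C^{-1}\Delta v_j(x)^2-C\Delta.
\]
So $\sum_{j\ge1}\Delta v_j(x)^2\le C$. Exchanging the successors of $x$ and $x+\eta$ gives
$|V_j(x+\eta)-V_j(x)|\le C\eta(1+|v_j(x)|+|v_j(x+\eta)|)$. Therefore
\begin{equation}
\sum_{j\ge1}\Delta\,|V_j(x+\eta)-V_j(x)|^2\le C\eta^2.\label{L2}
\end{equation}

Define numbers $\kappa_i$ by $h(t_{l+1})-h(t_l)=\Delta^2\sum_{i\le l}\kappa_ih(t_{l-i})$. Since $h'(0)=0$, $\kappa_0$ is bounded. Taking differences in $l$ gives a Riemann sum version of $\kappa+\kappa*h'=h''$. By the discrete Gronwall lemma, $\max_{i\ge1}|\kappa_i-\kappa(t_i)|\to0$. Along an equilibrium path $\gamma$ we have
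\begin{equation}
N_j(\gamma_j)=\sum_{l\ge j}\Delta\,\kappa_{l-j}V_l(\gamma_l).\label{Nj}
\end{equation}

Now extract a subsequence along which the values converge locally uniformly to $V$, and the sets of equilibrium paths converge to $\cP$. Then (W1) holds. By (\ref{Nj}), the discrete levels $N_j$ converge to $n$ along convergent paths. Weak upper semicontinuity of the action gives (\ref{P1}). Rounding a $C^1$ path to the grid and using Fatou's lemma in (\ref{D}) gives (\ref{P2}), which extends to all paths by density. So $(V,\cP)$ is a pre-solution, and it remains to prove equality in (\ref{P1}).

\subsection{A boundary across which the level jumps}

Let $\beta_j$ be a sequence of states, and let $a^j$ be the equilibrium path from $(j,\beta_j)$. Put
\[
b_j=\frac{\beta_{j+1}+\eta-\beta_j}{\Delta},\qquad \Gamma_j=N_{j+1}(\beta_{j+1}+\eta)-N_{j+1}(a^j_{j+1}),
\]
and define $B_j$ like $B_0$, from $L(t_j,\beta_j,\cdot)$.

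\begin{lemma}\label{key}
Given $C_1\ge1$ there is $C_2$ such that, for all small $\theta>0$ and all $\varepsilon>0$ small enough in terms of $\theta$, the following holds. Let $j'<j_1<j''$ be dates with $t_{j''}-t_{j'}\le\varepsilon$. Let $I\ge1$ satisfy $j_1+2^I\le j''$, and put $R=2^I\Delta$. Let $|v|,|\beta_j|\le C_1$ and $C_1\ge m_{j'}\ge\dots\ge m_{j''}>0$. Assume, for $j'\le j<j_1$, that:
\begin{enumerate}
\item[(a)] $a^j_{j+1}\le\beta_{j+1}$ and $\Gamma_j\ge m_j/C_1$;
\item[(b)] $N_i(x')-N_i(x)\ge-C_1\min(\varepsilon m_j,m_j-m_i)$ if $j<i\le j''$ and $a^j_i\le x\le x'\le\beta_i$;
\item[(c)] $a^j_{j+1+2^I}\ge\beta_{j+1}+vR$.
\end{enumerate}
Assume also that:
\begin{enumerate}
\item[(d)] $\beta_i\ge\beta_{j_1}+v(t_i-t_{j_1})$ for $j_1\le i\le j''$.
\end{enumerate}
Then there are numbers $D_j\ge0$, for $j'\le j<j_1$, whose mean over any $2^I$ consecutive dates is at most $C_2\theta$, and such that
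\begin{equation}
b_j>v-D_j,\qquad (1+C_2\Delta)B_j(b_j,v-D_j)\ge\Gamma_j.\label{concl}
\end{equation}
\end{lemma}

\begin{proof}
Extend $m_j$ as a constant after $j''$. For $0\le l\le I$ set $r_l=2^l\Delta$ and
\begin{align*}
e_{j,l}&=\min\big(\varepsilon m_j,\ m_j-m_{j+1+2^{l+1}}\big)+m_jr_l,\\
d_{j,l}&=K_2(t_{j''}-t_j)+\theta\sqrt{m_j}+K_1\sum_{l\le l'<I}\big(\sqrt{e_{j,l'}}+r_{l'}\big).
\end{align*}
The constants $K_1$ and $K_3$ are chosen in Steps 3 and 4, independently of $\theta$ and $\varepsilon$, and $K_2=8K_1+2K_3$. Note that $e_{j,l}$ increases with $l$, and is at most $2\varepsilon m_j$. Since $(I-l)\sqrt{r_l}\le C\sqrt\varepsilon$, we have for small $\varepsilon$
\begin{equation}
d_{j,l}\,r_l\le r_l+\sqrt{m_jr_l}\le r_l+\sqrt{e_{j,l}}.\label{dr}
\end{equation}
We prove by backward induction on $j<j_1$ that
\begin{equation}
\frac{\beta_{j+1}-\beta_j}{\Delta}\ge v-\hat D_j,\qquad\text{where }\hat D_j=d_{j,0}-\theta\sqrt{m_j}+K_3\Delta\ge0.\label{ind}
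\end{equation}

\emph{Step 1: an averaging estimate.} Take $q\ge2^{l-1}$ consecutive dates $i\ge j$. By telescoping, the mean of $m_i-m_{i+1+2^{l'+1}}$ over these dates is at most $8\cdot2^{l'-l}m_j$. Using Jensen's inequality and $\min(x,y)\le\sqrt{xy}$, we get
\begin{equation}
\frac1q\sum_i\sum_{l'<l}\sqrt{e_{i,l'}}\le C\varepsilon^{1/4}\sqrt{m_j}.\label{avg}
\end{equation}

\emph{Step 2: there is room on the left of $\beta$.} Assume (\ref{ind}) at the dates after $j$. Let $l<I$, and let $r=q\Delta$ with $2^{l-1}\le q\le2^{l+1}$. We claim that
\begin{equation}
\beta_{j+1+q}\ge\beta_{j+1}+(v-d_{j,l+1})r.\label{room}
\end{equation}
By (\ref{ind}) and (d), it is enough to show that the mean of $\hat D_i$ over $j<i\le j+q$ is at most $d_{j,l+1}$. For these $i$ and for $l'\ge l$, we have $e_{i,l'}\le e_{j,l'+1}$. Together with (\ref{avg}) and $e_{j,I}\le2\varepsilon m_j$, this bounds the mean of $\sum_{l'<I}\sqrt{e_{i,l'}}$ by
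\[
\sum_{l<l'<I}\sqrt{e_{j,l'}}+C\varepsilon^{1/4}\sqrt{m_j}.
\]
We take $\varepsilon$ so small that $K_1C\varepsilon^{1/4}\le\theta$. The remaining excess is $K_1\sum_{l'\le l}r_{l'}+K_3\Delta\le(4K_1+K_3)r$. It is offset by the mean of $K_2(t_i-t_j)$, which is at least $K_2r/2$.

\emph{Step 3: paths on the left of $\beta$.} Write $d_l=d_{j,l}$, and measure time from $t_{j+1}$. Let $a$ be the equilibrium path from $(j+1,x)$, where $a^j_{j+1}\le x\le\beta_{j+1}$. We claim that its first velocity is at least $v-d_0$.

Let $\lambda\ge1$ be the least number such that
\[
a(r_l)\ge y_l:=x+(v-\lambda d_l)r_l\qquad\text{for }0\le l\le I.
\]
Suppose that $\lambda>1$. Then equality holds for some $l$, and $l<I$ by (c). Let $\varphi$ be the segment from $(r_{l-1},y_{l-1})$ to $(r_{l+1},y_{l+1})$; if $l=0$, start it from $(0,x)$. The differences $d_l-d_{l+1}$ increase with $l$, so
\begin{equation}
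\varphi(r_l)-a(r_l)\ge\tfrac13\lambda r_l(d_l-d_{l+1})=\tfrac13K_1\lambda r_l\big(\sqrt{e_{j,l}}+r_l\big).\label{gapchord}
\end{equation}
For the same reason $d_{l-1}\le2d_l$. Also $\lambda d_lr_l\le C$, because $a(r_l)=y_l$. Hence $\varphi$ stays in a bounded set, and its slope is at most $C(1+\lambda d_l)$ in absolute value.

By (\ref{room}), $\varphi\le\beta$. Round $\varphi$ down to the grid, which changes it by at most $\Delta^2$ and its velocities by at most $\Delta$. Wherever $\varphi>a$, assumption (b) shows that the level at $\varphi$ is at least the level at $a$, minus $C_1e_{j,l}$. By (\ref{D}), we may apply Lemma \ref{chord}(b) with $e=C_1e_{j,l}$. With (\ref{dr}), it gives
\[
\varphi(r_l)-a(r_l)\le Cr_l\big(\sqrt{e_{j,l}}+(1+\lambda d_l)r_l\big)\le2C\lambda r_l\big(\sqrt{e_{j,l}}+r_l\big).
\]
For $K_1>6C$ this contradicts (\ref{gapchord}). So $\lambda=1$, and the case $l=0$ is our claim.

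\emph{Step 4: the velocity of $\beta$.} Put $p_0=v-d_0$, and let $x$ be as in Step 3. From $x+\eta$ one can move to the successor of $x$, which is at least $x+\Delta p_0$. By increasing differences,
\[
V_{j+1}(x+\eta)-V_{j+1}(x)\ge\Delta\big[L(t_{j+1},x+\eta,p_0-\Delta)-L(t_{j+1},x,p_0)\big].
\]
Abbreviate $L_v(t_j,\beta_j,\cdot)$ to $L_v(\cdot)$. For any $s$ with $\beta_j+\Delta s\in[x,x+\eta]$, the right-hand side is at least
\[
-\eta\big[L_v(p_0)+C\Delta(1+|p_0|+|s|)\big]\ge-\eta\big[L_v(p)+C\Delta|s-p|\big],
\]
where $p=p_0-C'\Delta(1+d_0)$ and $C'$ is a large constant. Add these inequalities over $a^j_{j+1}\le x\le\beta_{j+1}$. The player at $(j,\beta_j)$ weakly prefers $a^j_{j+1}$ to $\beta_{j+1}+\eta$, so
\[
\Gamma_j\le\int_{v_j(\beta_j)}^{b_j}\big[L_v(p)-L_v(s)+C\Delta|s-p|\big]\,ds.
\]
The integrand is non-positive for $s\le p$, and $\Gamma_j>0$. This proves (\ref{concl}), with $D_j=v-p$.

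In particular $b_j\ge p+c_0\sqrt{m_j}$, where $c_0>0$ depends only on $C_1$ and the data. Using (\ref{dr}) with $l=0$, we get
\[
\frac{\beta_{j+1}-\beta_j}{\Delta}=b_j-\Delta\ge v-d_0-(2C'+1)\Delta+(c_0-C'\sqrt\Delta)\sqrt{m_j}.
\]
This is (\ref{ind}) with $K_3=2C'+1$, provided $\theta\le c_0/2$ and $\Delta\le\varepsilon$ is small. The induction is complete. The bound on the mean of $D_j$ follows from (\ref{avg}) with $l=I$.
\end{proof}

\subsection{Choice of the boundary}

Let $\gamma$ be a trajectory of $\cP$. By (\ref{P1}) and (\ref{P2}), $V(t,\gamma(t))$ is absolutely continuous, and $n_0(t)\le n(t,\gamma)$ almost everywhere. Suppose that equality fails in (\ref{P1}). Then there are a time $t_0$ at which Lemma \ref{local} holds for $\xi=\gamma$, and a number $n_1$, with
\[
n^-\le n_0<n_1<n(t_0,\gamma).
\]
From here on $t_0$ denotes this time, not the first date of the grid.

Let $\delta\to0$ with $\Delta$, so slowly that $\Delta$, the error in the values, and the distance between discrete and limiting paths are all $o(\delta)$, locally uniformly. Lemma \ref{local}(a), (c), (d) then apply to the discrete values and paths. Choose equilibrium paths $\gamma^\Delta=\gamma+o(\delta)$. Let $j_0$ be the first date after $t_0$, and let $\alpha$ be the equilibrium path from date $j_0$ which starts $\delta+O(\eta)$ to the left of $\gamma^\Delta$. On $[t_0,t_0+\delta]$ the level of each equilibrium path varies by $o(1)$. That of $\alpha$ is $n^-+o(1)$, and that of $\gamma^\Delta$ is $n(t_0,\gamma)+o(1)$.

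A \emph{cell} is an interval $[x,x+\eta]$ at a date $l$. We give it the mass
\[
\mu=\Delta\big(\eta+|V_l(x+\eta)-V_l(x)|\big).
\]
Let $[x,x']_i$ be the set of cells of date at least $i$ which lie between the equilibrium paths from $(i,x)$ and $(i,x')$. The sets $[x,x+\eta]_i$ are the \emph{gaps} of date $i$. Put $\Omega=[\alpha_{j_0},\gamma^\Delta_{j_0}]_{j_0}$, and let $\Omega^*$ be its part after time $t_0+2\delta$. By (\ref{L2}), $\mu(\Omega)\le C$ and $\mu(\Omega\setminus\Omega^*)\le C\sqrt\delta$.

On $\Omega^*$, consider the signed measure $\Delta\kappa(t_l-t_0)(V_l(x+\eta)-V_l(x))$. Its density with respect to $\mu$ is bounded. For $t_0<t_i\le t_0+\delta$, let $X_i$ be the conditional expectation of this density, given the partition of $\Omega^*$ into gaps of date $i$. Since paths do not cross, these partitions become finer as $i$ increases. So $X_i$ is a bounded martingale. Divide $[t_0,t_0+\delta]$ into $M$ nearly equal windows. By orthogonality of martingale increments, one of them, say $[t_{j'},t_{j''}]$, satisfies
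\[
\int(X_{j''}-X_{j'})^2\,d\mu\le C/M.
\]

Extend $X_{j'}$ to a function $X$ which is constant on each gap of date $j'$, and zero on those which miss $\Omega^*$. Set $F=|X_{j''}-X_{j'}|+o(1)$ on $\Omega^*$, and $F=C$ on the rest of $\Omega$; the term $o(1)$ is a bound for $|\kappa_{l-i}-\kappa(t_l-t_0)|$. For $j'\le i\le j''$ and $\alpha_i\le x\le x'\le\gamma^\Delta_i$, the set $[x,x']_i\cap\Omega^*$ is measurable for the partition of date $j''$. So (\ref{Nj}) gives
\begin{equation}
\Big|N_i(x')-N_i(x)-\int_{[x,x']_i}X\,d\mu\Big|\le\int_{[x,x']_i}F\,d\mu.\label{lin}
\end{equation}
Moreover $\int_\Omega F\,d\mu\le CM^{-1/2}+o(1)$.

At date $j''$, let $x_1$ be the last state to the left of $\gamma^\Delta$ whose level is less than $n_1$. Apply (\ref{lin}) to $\Sigma=[x_1,\gamma^\Delta_{j''}]_{j''}$. For $M$ large and $\Delta$ small, we get $\int_{\Sigma\cap\Omega^*}X\,d\mu\ge(n(t_0,\gamma)-n_1)/2$. Hence there is a constant $C_1$, independent of $M$ and $\Delta$ and as large as we please, such that
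\[
\mu\{q\in\Sigma\cap\Omega^*:\ X(q)\ge2/C_1\}\ge1/C_1.
\]
We now fix a small $\theta$, then $\varepsilon\le1/C_1$ as in Lemma \ref{key}, then a large $M$, and finally let $\Delta\to0$.

For a cell $q\in\Omega^*$ and $j'\le j\le j''+1$, let $\beta_j$ be the largest state at date $j$ whose path passes to the left of $q$. Then $a^j_{j+1}\le\beta_{j+1}$. For $j\le j''$ define
\[
Q_j(q)=[a^j_{j+1},\beta_{j+1}+\eta]_{j+1},\qquad m_j=\mu(Q_j(q)).
\]
These sets contain $q$ and decrease with $j$.

Each $Q_j(q)$ is made of the first few gaps of date $j+1$, counted from the left, inside one gap of date $j$. So, as $j$ and $q$ vary, any two of these sets are nested or disjoint. By considering maximal ones, we see that the union of those on which the mean of $F$ exceeds $\varepsilon$ has mass at most $\varepsilon^{-1}\int F\,d\mu<1/C_1$. We can therefore fix $q\in\Sigma\cap\Omega^*$ with
\begin{equation}
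X(q)\ge2/C_1,\qquad\int_{Q_j(q)}F\,d\mu\le\varepsilon m_j\quad\text{for all }j.\label{good}
\end{equation}

Applying (\ref{lin}) to $Q_j(q)$ gives assumption (a) of Lemma \ref{key}. In assumption (b), the set $[x,x']_i$ lies in $Q_j(q)\setminus Q_i(q)$. So the difference of levels is at least $-\varepsilon m_j$ by (\ref{lin}) and (\ref{good}), and at least $-C(m_j-m_i)$ by (\ref{Nj}). Thus (b) holds as well.

The path from $(j,\beta_j+\eta)$ passes to the right of $q$, so at date $j''$ it lies in $(x_1,\gamma^\Delta_{j''}]$. By the choice of $x_1$, and then by Lemma \ref{local}(c), we have throughout the window
\begin{equation}
N_j(\beta_j+\eta)\ge n_1-o(1),\qquad\beta_j=\gamma(t_j)+o(\delta).\label{close}
\end{equation}

\subsection{End of the proof}

Choose $R=2^I\Delta$ between $1/16$ and $1/8$ of the length of the window, and cut the window into blocks of $2^I$ dates. In both cases below we have $v\le\bar v-\theta$, and we let $j_1$ minimize $\beta_i-vt_i$ over the second half of the window. Then assumption (d) holds. By (\ref{close}), $t_{j_1}$ is within $o(\delta)$ of the midpoint, so $j_1+2^I\le j''$. Also by (\ref{close}), the mean of $b_j$ over a block is $\bar v+o(1)$. Along a subsequence, one of the following occurs.

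\emph{Case 1: $N_{j+1}(a^j_{j+1})\le n^-+\theta$ for all $j$ in the first block.} Take $v=\bar p-\theta$. Assumption (c) follows from Lemma \ref{local}(d), so Lemma \ref{key} applies. In the first block, $\Gamma_j\ge n_1-n^--\theta-o(1)$. On the other hand $B_0(\bar v,\bar p)=n_0-n^-<n_1-n^-$. So there is $c_1>0$, independent of $\theta$, such that (\ref{concl}) forces $b_j\ge\bar v+c_1$ whenever $\theta+D_j\le c_1$. At the other dates we still have $b_j\ge\bar p-\theta-D_j$. In all cases, therefore,
\[
b_j\ge\bar v+c_1-C(\theta+D_j).
\]
Taking the mean gives $c_1\le C\theta$, which is false for small $\theta$.

\emph{Case 2: $N_{j+1}(a^j_{j+1})>n^-+\theta$ for some $j$ in the first block.} By Lemma \ref{local}(c), this path $a^j$ stays within $o(\delta)$ of $\gamma$ during the window. All later $a^i$ lie between it and $\gamma^\Delta$. So from that date on, assumption (c) holds with $v=\bar v-\theta$. In the second block $b_i\ge\bar v-\theta-D_i$, and the mean of $b_i$ is $\bar v+o(1)$. Hence $y_i=\beta_i+\eta-\bar vt_i$ has total variation at most $C\theta R$ on that block.

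We now make a Lipschitz truncation, in the manner of \cite{AF}. Call a date $i$ of the block regular if $|y_l-y_i|\le|t_l-t_i|$ for all $l$ in the block. By the Hardy--Littlewood maximal inequality, the other dates occupy a time at most $C\theta R$. Interpolate $\beta_i+\eta$ linearly between regular dates, and round to the grid. The resulting path $\zeta$ has duration $R'\ge(1-C\theta)R$, and satisfies $|\zeta'-\bar v|\le2$ and $\int|\zeta'-\bar v|\le C\theta R$. By (\ref{close}), the level at $\zeta$ is at least $n_1-o(1)$ at regular dates. So (\ref{D}) shows that the drop in value along $\zeta$ is at least
\[
R'(L_0(\bar v)+n_1)-C\theta R-o(\delta).
\]
By Lemma \ref{local}(a), this drop equals $R'(L_0(\bar v)+n_0)+o(\delta)$. Hence $n_1-n_0\le C\theta$, which is again false for small $\theta$.

So equality holds in (\ref{P1}), and $(V,\cP)$ is a weak solution. Finally, if equilibrium paths converge uniformly to $\gamma$, the equalities in (\ref{D}) and (\ref{P1}) show that their actions converge to $\cA(\gamma)$. By uniform concavity of $L$, their velocities converge in $L^2$. Q.E.D.

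\end{document}
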